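\documentclass[oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\DeclareMathOperator{\tr}{tr}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title[Identifying a Markov chain from any non-constant filter]{Any non-constant finite-window filter identifies a generic Markov chain of high enough order, up to relabelling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies a Markov chain of order $s$ on $k$ letters which is observed through a fixed, possibly random, rule applied to every $r$ consecutive letters. For first order chains such a filter can destroy identifiability. We show that memory generically removes this difficulty. Suppose that the transition probabilities are positive and lie outside the zero set of a certain nonzero polynomial. If $s\ge16r+1$, then the output of every non-constant rule determines both the chain and the rule, among all chains of order at most $s$ on $k$ letters and all rules of width $r$, up to a permutation of the letters and a shift of the window. Order $3$ is enough when $r=1$, and order $2r+1$ is enough when the rule singles out a word. For $k\ge3$, order $r$ is not enough. In particular, recording one transition $a\to b$ identifies a generic chain of order at least five, up to the names of the letters that are never recorded. For a known rule with finitely many outputs we deduce generic estimation at the rate $n^{-1/2}$, up to relabelling.
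\end{abstract}

\maketitle

\section{Introduction}

When a long categorical sequence is too costly to record in full, one may decide beforehand to keep only certain local patterns. Such a scheme is useful only if the law of the source can be recovered from what is kept. Ghosh and Chakraborty \cite{GC} proposed a scheme of this kind for Markov chains, in which a $0$--$1$ filter matrix lists the transitions to be recorded. They asked how much can be discarded before identifiability is lost. Their conditions call for a recorded transition out of all but at most two states. They treat a chain of order $s$ on $k$ letters by taking $s$-tuples as states, so that at least $k^s-2$ patterns have to be recorded. We show that for a generic chain with enough memory, any non-constant record will do.

A process $X_1,X_2,\dots$ with values in $A=\{1,\dots,k\}$ is a Markov chain of order $s$ if
\[
\Pr(X_{t+s}=b\mid X_1,\dots,X_{t+s-1})=p(X_t\cdots X_{t+s-1}b)\qquad(t\ge1)
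\]
for a function $p$ on words of length $s+1$. We observe a process $Y_t$ produced from the window $X_t\cdots X_{t+r-1}$ by a fixed rule. Filter matrices give rules with $r=2$. Lumped chains and hidden Markov models give rules with $r=1$.

The identifiability of a chain from such data has a long history. Blackwell and Koopmans \cite{BK} and Gilbert \cite{Gi} found that a function of a first order chain is usually produced by a continuum of transition matrices. Ito, Amari and Kobayashi \cite{IAK} described the equivalent models by linear changes of basis, and Larget \cite{La} gave canonical representatives. The standard positive results need the hidden states to look different. Petrie \cite{Pe} and Allman, Matias and Rhodes \cite{AMR} take the emission distributions to be generic. Gassiat, Cleynen and Robin \cite{GCR} take them to be linearly independent. Alexandrovich, Holzmann and Leister \cite{AHL} need them only to be pairwise distinct, for an ergodic transition matrix of full rank. Weiss and Nadler \cite{WN} analysed the case in which exactly two states have the same emission distribution. A positive transition matrix is then already unidentifiable. Hu and Shum \cite{HS} and Higgins and Jochmans \cite{HJ} identify chains with a latent component under further conditions on the kernel. The multi-lag theory of Balsells-Rodas et al.\ \cite{BR} concerns lags of a continuous variable, and again uses distinct regimes.

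Our main result, Theorem \ref{main}, says that all conditions on the rule can be dropped, except that it be non-constant, once $s\ge16r+1$. Outside an algebraic set of positive chains, the law of $Y$ determines the chain among all chains of order at most $s$ on $A$, up to a permutation of the letters. The rule need not be known, only its width $r$, and the exceptional set does not depend on it. Thus the result also covers local missing data mechanisms which are nonignorable and unknown.

The required order is smaller in the two cases of most interest. For $r=1$ it is $3$. So a hidden Markov model with a generic third order hidden chain is identifiable as soon as its emission distributions are \emph{not all equal}. For filter matrices it is $5$, and from that order on we characterize the generically identifiable $k\times k$ filter matrices completely. For $k\ge3$ the theorem fails at order $r$, so linear growth in $r$ is necessary. We do not determine the exact thresholds.

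The proof runs the chain forwards and backwards algebraically. The law of $Y$ determines the transition matrix $P$ and an observed projection $D$ up to a common change of basis. Hence it determines the spectrum of $DP^sDP^{-s}D$. This product is not a probability, and its eigenvalues turn out to serve as names for the hidden words lying between two observations. Naming hidden states by eigenvalues is a familiar device \cite{Ch,HS}, and so is studying two projections through their product \cite{Ha}. Here the eigenvalues come from the memory of the chain, so they can separate words that the rule does not distinguish.

Section 2 fixes the model. Section 3 reduces identifiability to a question about matrices and states the main theorem with its corollaries. Section 4 shows that some memory is necessary. Section 5 deals with estimation. Section 6 is the appendix, where the main theorem is proved.

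\section{Setup}

Let $k\ge2$ and $N=k^s$. We call the words in $A^s$ \emph{states} and the words in $A^{s-1}$ \emph{cores}. The states $X_t\cdots X_{t+s-1}$ form a first order chain with an $N\times N$ transition matrix $P$, where
\[
P_{au,\,ub}=p(aub)\qquad(a,b\in A,\ u\in A^{s-1})
\]
and all other entries vanish. Thus $P$ is made up of the $k\times k$ blocks
\[
B_u=\big(p(aub)\big)_{a,b\in A},
\]
one for each core. It is invertible exactly when all the blocks are. In that case $(P^{-1})_{ub,\,au}=B_u^{-1}(b,a)$, and all other entries of $P^{-1}$ vanish.

Let $\cL$ be the space of all matrices of this shape with arbitrary complex blocks. The parameter space $\Theta\subset\cL$ consists of the stochastic matrices with positive blocks. Its dimension is $d=(k-1)N$. Its closure $\overline\Theta$ contains all chains on $A$ of order at most $s$, including those with zero probabilities.

A \emph{rule of width $r$} is a family of probability measures $q(\cdot\mid w)$, $w\in A^r$, on some measurable space. Given $X$, the outputs $Y_t$ are independent with laws $q(\cdot\mid X_t\cdots X_{t+r-1})$. The rule is \emph{non-constant} if these $k^r$ measures are not all the same.

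\begin{example}\label{exfilter}
A $k\times k$ filter matrix $\mathbf F=(f_{ab})$ keeps both letters of each transition $a\to b$ with $f_{ab}=1$, and replaces all remaining letters by blanks \cite{GC}. If only $f_{12}$ equals $1$, then
\[
3\,1\,2\,2\,3\,1\,3\,1\,2\,1\qquad\text{becomes}\qquad \_\,1\,2\,\_\,\_\,\_\,\_\,1\,2\,\_\;.
\]
Put $Y_t=(X_t,X_{t+1})$ if $f_{X_tX_{t+1}}=1$, and $Y_t=0$ otherwise. The filtered chain and $Y$ determine each other. So $\mathbf F$ amounts to a deterministic rule of width $2$.
\end{example}

\begin{example}
Recording only whether each base of a DNA sequence is a purine is a rule of width $1$. Erasing each letter with a probability that depends on the letter and its two neighbours is a rule of width $3$.
\end{example}

Matrices act on row vectors, and $e_x$ is the basis vector of the state $x$. For a function $g$ on $A^\rho$ and $0\le j\le s-\rho$, let $D_j(g)$ be the diagonal matrix with entry $g(x_{j+1}\cdots x_{j+\rho})$ at the state $x$. For a set $U\subseteq A^\rho$ we write $D_j(U)$ when $g$ is its indicator. One step of the chain moves each letter one place to the left, so $D_{j+1}(g)P=PD_j(g)$. For invertible $P\in\cL$ this gives
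\begin{equation}\label{shift}
D_j(g)=P^jD_0(g)P^{-j}.
\end{equation}
We abbreviate $S^{-1}MS$ to $M^S$. A map $\sigma:A\to A$ acts on words letter by letter. If it is a permutation, $S_\sigma$ is the matrix with $e_xS_\sigma=e_{\sigma(x)}$.

\section{Identifiability}

Renaming the hidden letters or shifting the time origin does not affect the stationary law of $Y$. So the most we can hope for is identifiability up to the following equivalence.

\begin{defn}
The pair $(P',q')$ is a \emph{relabelling} of $(P,q)$ if there are a permutation $\sigma$ of $A$ and an integer $\delta$ such that $p'(\sigma(x))=p(x)$ for all $x\in A^{s+1}$, and
\[
q'\big(\cdot\mid\sigma(a_{1+\delta}\cdots a_{r+\delta})\big)=q(\cdot\mid a_1\cdots a_r)
\]
for every two-sided sequence $(a_i)$ of letters.
\end{defn}

If $q$ depends on both the first and the last letter of its window, then necessarily $\delta=0$.

\begin{defn}
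A property holds for \emph{generic} $P$ in $\Theta$ (or in $\cL$) if it holds outside the zero set of a polynomial which does not vanish identically on $\Theta$ (or on $\cL$).
\end{defn}

The exceptional set then has Lebesgue measure zero, and finitely many generic properties can be imposed together. The first lemma allows us to ignore the constraints on the row sums.

\begin{lem}\label{transfer}
Suppose that a property holds for generic $P\in\cL$, and is unaffected by replacing $P$ with $c\Delta^{-1}P\Delta$ for $c>0$ and $\Delta$ positive diagonal. Then it holds for generic $P\in\Theta$.
\end{lem}

\begin{proof}
Let the property hold where the polynomial $g$ is nonzero. Choose a matrix with positive blocks at which $g\ne0$. By the Perron--Frobenius theorem it equals $c\Delta^{-1}P_0\Delta$ with $P_0\in\Theta$. The polynomial $P\mapsto g(c\Delta^{-1}P\Delta)$ is nonzero at $P_0$, and the property holds wherever it is nonzero.
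\end{proof}

\begin{lem}\label{full}
A generic $P\in\Theta$ is invertible and has the following property. For every diagonal $0$--$1$ matrix $D\ne0,I$, the unital algebra generated by $P$ and $D$ contains all $N\times N$ matrices.
\end{lem}

\begin{proof}
The determinant is not identically zero on $\cL$. Generating all matrices means that some $N^2$ products are linearly independent. So by Lemma \ref{transfer} it is enough to find one $P\in\cL$ which generates all matrices together with $D$.

Number the states $0,\dots,N-1$ along a de Bruijn cycle, that is, a cycle which visits every state once. Start at $11\cdots1$, which also carries a loop. Give the edges of the cycle weight $1$, the loop a transcendental weight $\alpha$, and all other edges weight $0$. The characteristic polynomial is $z^N-\alpha z^{N-1}-1$. Its roots are distinct, because its discriminant is an integer polynomial in $\alpha$ which is nonzero at $0$. The right eigenvector for a root $\lambda$ and the left eigenvector for a root $\nu$ are
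\[
\eta_\lambda=(\lambda^N,\lambda,\lambda^2,\dots,\lambda^{N-1})^{T},\qquad
\xi_\nu=(1,\nu^{-1},\dots,\nu^{-(N-1)}).
\]

Let $\lambda\ne\nu$ and $c=\lambda/\nu$. Subtracting the equations for the two roots gives $(c^N-1)\nu=(c^{N-1}-1)\alpha$. Here $c^N\ne1$, since $c\ne1$. If $c$ were algebraic, then $\nu=\kappa\alpha$ with $\kappa$ algebraic, and $(\kappa^N-\kappa^{N-1})\alpha^N=1$, which is impossible. So $c$ is transcendental.

Replacing $D$ by $I-D$ if necessary, assume $D_{00}=0$. Then $\xi_\nu D\eta_\lambda=\sum_{j\ge1}D_{jj}c^j\ne0$. Thus in an eigenbasis of $P$ all off-diagonal entries of $D$ are nonzero. Multiplying $D$ on both sides by spectral projections of $P$ gives the off-diagonal matrix units. The projections themselves are the diagonal ones.
\end{proof}

The next lemma is the classical change of basis argument \cite{Gi,IAK}. Lemma \ref{full} makes it available for every non-constant rule.

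\begin{lem}\label{similar}
Let $P$ be as in Lemma \ref{full} and let $q$ be a non-constant rule of width $r\le s$. Let $P'\in\overline\Theta$ and let $q'$ be a rule of width $r$. Suppose that, for some initial distributions, both pairs give the same law to $(Y_1,\dots,Y_{2N-1})$. Then there is an invertible real matrix $S$ such that
\begin{equation}\label{sim}
P^S=P',\qquad D_0\big(q(\Gamma\mid\cdot)\big)^S=D_0\big(q'(\Gamma\mid\cdot)\big)\quad\text{for all events }\Gamma.
\end{equation}
Moreover, for each level set $V\subset A^r$ of the map $w\mapsto q(\cdot\mid w)$ there is a set $V'\subset A^r$ with $D_0(V)^S=D_0(V')$.
\end{lem}

\begin{proof}
Write $Q_\Gamma$ and $Q'_\Gamma$ for the diagonal matrices in \eqref{sim}. Let $V'$ be the set on which $q'$ takes the value that $q$ takes on $V$. Finitely many events separate all the measures occurring in $q$ and $q'$. By interpolation, $D_0(V)$ is a polynomial in the $Q_\Gamma$, and $D_0(V')$ is the same polynomial in the $Q'_\Gamma$. So the last assertion follows from \eqref{sim}.

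Put $M_\Gamma=Q_\Gamma P$. If $\pi$ is the initial distribution, then
\[
\Pr(Y_1\in\Gamma_1,\dots,Y_n\in\Gamma_n)=\pi M_{\Gamma_1}\cdots M_{\Gamma_n}\mathbf 1 .
\]
The sure event gives $M_\Gamma=P$. Hence the algebra generated by the $M_\Gamma$ contains $P^{-1}$, every $Q_\Gamma$, and $D_0(V)$. By Lemma \ref{full} it contains all matrices. So the vectors $\pi M_{\Gamma_1}\cdots M_{\Gamma_n}$ span the whole space. Those with $n\le N-1$ already do, because the span grows strictly with $n$ until it stabilizes.

Choose $N$ of these vectors as the rows of an invertible matrix $R$. In the same way, choose vectors $M_{\Gamma_1}\cdots M_{\Gamma_n}\mathbf 1$ with $n\le N-1$ as the columns of an invertible matrix $C$. Form $R'$ and $C'$ from the primed model with the same events. Equality of the laws gives $RC=R'C'$ and $RM_\Gamma C=R'M'_\Gamma C'$. Thus $R'$ and $C'$ are invertible, and $S=R^{-1}R'=CC'^{-1}$ satisfies $M_\Gamma^S=M'_\Gamma$. This implies \eqref{sim}.
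\end{proof}

For a first order chain with lumped states, there are in general many $S$ that keep $P^S$ stochastic. For a chain of higher order, $P^S$ must also stay in $\cL$. The next example indicates how restrictive this is.

\begin{example}
Suppose that we see only the occurrences of the letter $1$, and let $D=D_0(\{1\})$. By \eqref{shift},
\[
DP^sDP^{-s}D=D\,P\,D_{s-1}(\{1\})\,P^{-1}D.
\]
This matrix takes the state $1u$ forward to $u1$ and then back to $1u$. It is diagonal, with entry $B_u(1,1)B_u^{-1}(1,1)$ at $1u$. For generic $P$ these $k^{s-1}$ numbers are distinct and nonzero. So $S$ must permute the vectors $e_{1u}$ up to scalars, even when no letter of $u$ is observed.
\end{example}

We consider three classes of rules of width $r$, each with its own threshold $s_0$. The third class contains the other two.

\begin{description}
\item[Class 1] Some word $w$ is singled out, that is, $q(\cdot\mid w)\ne q(\cdot\mid v)$ for all $v\ne w$. Here $s_0=2r+1$.
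\item[Class 2] The rule is non-constant and $r=1$. Here $s_0=3$.
\item[Class 3] The rule is non-constant. Here $s_0=16r+1$.
\end{description}

\begin{thm}\label{main}
Fix $k\ge2$, $r$ and $s$. A generic $P\in\Theta$ has the following property. Let $q$ be any rule of width $r$ in one of the three classes, with $s\ge s_0$. Let $P'\in\overline\Theta$ and let $q'$ be any rule of width $r$. If $(P,q)$ and $(P',q')$ give the same law to $(Y_1,\dots,Y_{2N-1})$ for some initial distributions, then $(P',q')$ is a relabelling of $(P,q)$.
\end{thm}

The proof is in the appendix. No positivity or genericity is required of $P'$, and no genericity is required of either rule. Class 2 can be restated as follows.

\begin{cor}
Let $s\ge3$ and let $P\in\Theta$ be generic. A hidden Markov model with hidden chain $P$, whose $k$ emission distributions are not all equal, is identifiable up to a permutation of the letters among all hidden Markov models of order at most $s$ on $k$ letters.
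\end{cor}

For filter matrices, call a letter \emph{touched} if it is an endpoint of some transition $a\to b$ with $f_{ab}=1$.

\begin{cor}\label{filters}
Let $s\ge5$, let $P\in\Theta$ be generic, and let $\mathbf F\ne0$ be a $k\times k$ filter matrix. A stationary chain with matrix $P'\in\overline\Theta$ has the same filtered law as the stationary chain with matrix $P$ if and only if $P'$ arises from $P$ by permuting the untouched letters. Hence $\mathbf F$ identifies a generic stationary chain of order $s$ exactly, labels included, if and only if at most one letter is untouched. The least number of ones in such a matrix is $\lfloor k/2\rfloor$.
\end{cor}

\begin{proof}
The rule $q$ of Example \ref{exfilter} singles out each recorded transition, so it is in Class 1 with $r=2$. Apply Theorem \ref{main} with $q'=q$. As $q$ depends on both letters, $\delta=0$. If $f_{ab}=1$, then the output $(a,b)$ comes only from the word $ab$, so $\sigma$ fixes $a$ and $b$. Conversely, permuting untouched letters does not change the filtered chain, and a nontrivial permutation changes a generic $P$. Finally, $\lceil(k-1)/2\rceil=\lfloor k/2\rfloor$ transitions are necessary and sufficient to touch $k-1$ letters.
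\end{proof}

\begin{example}
In \cite{GC} a filter that keeps too little is illustrated by a first order chain on ten letters with only $1\to1$ recorded. For a generic chain of order five on ten letters, the same filter determines all $900{,}000$ free parameters, up to one permutation of the letters $2,\dots,10$.
\end{example}

\section{Chains of low order}

The threshold in Theorem \ref{main} has to grow with the width of the rule.

\begin{prop}\label{lower}
Let $k\ge3$ and $w\in A^s$, and let $Y_t$ be the indicator of $X_t\cdots X_{t+s-1}=w$. For generic $P\in\Theta$, infinitely many $P'\in\Theta$ give the same stationary law of $Y$.
\end{prop}

\begin{proof}
The process $Y$ is a stationary renewal process, so its law is determined by
\[
\sum_{n\ge0}(P^n)_{ww}z^n=\frac{\det(I-zP_{(w)})}{\det(I-zP)},
\]
where $P_{(w)}$ is $P$ without the row and column of $w$. Both determinants have constant term $1$. Their degrees are at most $N-1$ and $N$, and the second vanishes at $z=1$. So the law is a function of a polynomial map $\Theta\to\mathbb R^{2N-2}$. At a generic point this map has locally constant rank, which is less than $d=(k-1)N$. Its fibre through that point therefore has positive dimension.
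\end{proof}

Thus, for $k\ge3$, the least order from which on all non-constant rules of width $r$ are generically identifying lies between $r+1$ and $16r+1$. For Class 1 it lies between $r+1$ and $2r+1$. In particular, a single recorded transition fails at order $2$ and succeeds from order $5$. We leave orders $3$ and $4$ open, and likewise order $2$ for rules of width $1$.

Genericity cannot be dropped either. If the letters are independent and two of them are untouched, then the filtered law depends on their probabilities only through the sum. Note also that the theorem allows structural zeroes in $P'$ but not in the true matrix $P$.

\section{Estimation}

Let $q$ be known and have finitely many outputs, and suppose that one realization $Y_1,\dots,Y_n$ is available. For $P'\in\overline\Theta$ with a stationary distribution $\pi'$, let $\Psi(P',\pi')$ be the vector of probabilities of the output words of length $2N-1$. Let $\widehat\Psi_n$ be the vector of their observed frequencies. The pairs $(P',\pi')$ form a compact set. Let $(\widehat P_n,\widehat\pi_n)$ be a measurable minimizer of $\|\Psi(P',\pi')-\widehat\Psi_n\|$ over this set.

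\begin{thm}
Let $q$ have finitely many outputs and belong to one of the three classes, with $s\ge s_0$. For generic $P\in\Theta$ and any initial distribution,
\[
\min_\sigma\big\|\widehat P_n-P^{S_\sigma}\big\|
\]
tends to zero almost surely and is $O(n^{-1/2})$ in probability. Here the exceptional set may depend on $q$.
\end{thm}

\begin{proof}
On $\Theta$ the stationary distribution is unique, and $\Psi$ is a smooth rational function of $P$. By Theorem \ref{main} its fibre through a generic point is finite. By the constant rank theorem its derivative therefore has rank $d$ at generic points. We require this at all the points $P^{S_\sigma}$.

The blocks of $2N-1$ consecutive states and outputs form a finite Markov chain with a single recurrent class. Hence $\widehat\Psi_n-\Psi(P)$ tends to zero almost surely and is $O(n^{-1/2})$ in probability. By the choice of the minimizer,
\[
\|\Psi(\widehat P_n,\widehat\pi_n)-\Psi(P)\|\le2\|\widehat\Psi_n-\Psi(P)\|.
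\]
By compactness and Theorem \ref{main}, every limit point of $\widehat P_n$ is a point $P^{S_\sigma}$ with $\Psi(P^{S_\sigma})=\Psi(P)$. Near such a point the rank condition gives $\|P'-P^{S_\sigma}\|\le C\|\Psi(P')-\Psi(P)\|$ for some constant $C$. The result follows.
\end{proof}

The constant depends on $P$ and $q$ and may be very large. We make no claim about efficiency or computational cost.

\section{Appendix}

\subsection*{Proof of Theorem \ref{main}}

Call $U\subset A^\rho$ \emph{reduced} if its indicator depends on both the first and the last letter. Most of the work lies in the following statement.

\begin{prop}\label{rigid}
Let $U\subset A^\rho$ satisfy one of the following conditions:
\begin{enumerate}
\item $|U|=1$ and $s\ge2\rho+1$;
\item $\rho=1$, $\emptyset\ne U\ne A$ and $s\ge3$;
\item $U$ is reduced and $s\ge16\rho+1$.
\end{enumerate}
Then the following holds for generic $P\in\Theta$. If $P'\in\overline\Theta$, $U'\subset A^\rho$ and
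\begin{equation}\label{hyp}
P^S=P',\qquad D_0(U)^S=D_0(U'),
\end{equation}
then $S$ is a scalar multiple of $S_\sigma$ for a permutation $\sigma$ of $A$.
\end{prop}

Parts 1 to 4 below prove the proposition, and Part 5 deduces the theorem. We first set up what the parts have in common.

Taking traces in \eqref{hyp} gives $|U'|=|U|$. Passing to complements, we may assume $|U|\le k^\rho/2$. By \eqref{shift}, $D_j(U)^S=D_j(U')$ for all $j$. Juxtaposition of words or sets of words means concatenation, and $*$ stands for all words of the length needed to complete a state. For a set $H$ of states, $E[H]$ is the diagonal projection onto $H$.

We define a length $h$, a set $\cG$ of \emph{good} words of length $\mu=s-h$, and a word $\gamma$.
\begin{itemize}
\item In cases (1) and (2), $h=\rho$, all words of length $\mu$ are good, and $\gamma$ is empty.
\item In case (3), $h=4\rho$ and $\gamma=1^{h-1}2$. A word $m$ of length $\mu$ is good if it has no period $i$ with $1\le i<h$. Here period $i$ means that $m_j=m_{j+i}$ for $1\le j\le\mu-i$.
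\end{itemize}
In all cases $s\ge2h+2|\gamma|+1$, and the following hold.
\begin{itemize}
\item[(G1)] Every word shorter than $\mu$ is a prefix of a good word.
\item[(G2)] The word $a^{\mu-1}b$ is good if $a\ne b$.
\item[(G3)] Every word of length $\mu$ that contains $\gamma$ is good.
\end{itemize}
Only (G1) in case (3) needs an argument. Let $v$ have length $\mu-1$. If $va$ and $vb$ have periods $i,j<h$, then $a=v_{\mu-i}=v_{\mu-i-j}=v_{\mu-j}=b$. So at most one extension of $v$ fails to be good.

Let $Z=U\cdots U$ and $Z'=U'\cdots U'$, with $h/\rho$ factors. Parts 1 to 3 show that, for generic $P$, equation \eqref{hyp} implies that there is an injection $\tau:\cG\to A^\mu$ with
\begin{equation}\label{read}
E[Zm]^S=E[Z'\tau(m)],\qquad E[mZ]^S=E[\tau(m)Z']\qquad(m\in\cG).
\end{equation}
In words, the hidden letters next to an occurrence of $Z$ can be read, in an unknown code $\tau$. We prove this for generic $P\in\cL$ and all $P'\in\cL$. In that form the assertion is unaffected by replacing $P$ with $c\Delta^{-1}P\Delta$, since we can replace $(P',S)$ with $(cP',\Delta^{-1}S)$. So Lemma \ref{transfer} carries it over to $\Theta$. We always take the blocks of $P$ to be invertible and without zero entries, except when we specialize $P$ to show that a rational function is not identically zero.

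The code will be broken by the following lemma.

\begin{lem}\label{overlap}
Let $\mathcal R\subseteq\cG\times A^\mu$ contain at least one pair $(m,m')$ for each good $m$. Suppose that $n'_1=m'_{t+1}$ whenever $(m,m'),(n,n')\in\mathcal R$, $1\le t<\mu$, and $n$ begins with $m_{t+1}\cdots m_\mu$. Then there is a map $\sigma:A\to A$ with $m'=\sigma(m)$ for all $(m,m')\in\mathcal R$.
\end{lem}

\begin{proof}
For each letter $b$, use (G2) to choose a pair with $m_\mu=b$, and put $\sigma(b)=m'_\mu$. The case $t=\mu-1$ gives $n'_1=\sigma(n_1)$ for every pair $(n,n')$. Now take any pair $(m,m')$ and any $1\le t<\mu$. By (G1) there is a pair $(n,n')$ in which $n$ begins with $m_{t+1}\cdots m_\mu$. Then $m'_{t+1}=n'_1=\sigma(m_{t+1})$.
\end{proof}

Next we introduce the matrices that do the reading. In cases (1) and (2) let $W=U$ and $\ell=\rho$. In case (3) let $W=UU$ and $\ell=2\rho$. Define $W'$ from $U'$ in the same way. Let $x,z\in A^\ell$ and $n\in A^{s-\ell}$. In $\ell$ steps the state $xn$ can move only to the states $nz$, each by a single path. So $P^\ell$ is made up of blocks $T_n$ with entries $T_n(x,z)=(P^\ell)_{xn,nz}$, and
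\begin{equation}\label{T}
T_n(x,z)=\prod_{j=1}^\ell B_{u_j}(x_j,z_j),\qquad
T_n^{-1}(z,x)=\prod_{j=1}^\ell B_{u_j}^{-1}(z_j,x_j).
\end{equation}
Here $u_j=x_{j+1}\cdots x_\ell\,n\,z_1\cdots z_{j-1}$ is the core used at \emph{stage} $j$. Put
\begin{align*}
K^+&=E[W*]\,P^{\ell}\,E[*W]\,P^{-\ell}\,E[W*],\\
K^-&=E[*W]\,P^{-\ell}\,E[W*]\,P^{\ell}\,E[*W].
\end{align*}
These matrices are block diagonal. Writing $M[W]$ for the submatrix of $M$ with rows and columns in $W$, their blocks on the sets of states $Wn$ and $nW$ are respectively
\[
K_n^+=T_n[W]\,T_n^{-1}[W],\qquad K_n^-=T_n^{-1}[W]\,T_n[W],
\]
and they vanish elsewhere. The two blocks have the same characteristic polynomial. All of this holds equally for the matrices $K'^{\pm}$ built from $P'$ and $W'$. By \eqref{hyp},
\[
(K^\pm)^S=K'^{\pm}.
\]

\step{Part 1: Proof of \eqref{read} in case (1).}

Let $U=\{w\}$. Then $K_n^+$ and $K_n^-$ both equal the number
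\[
\lambda_n=\prod_{j=1}^\rho B_{u_j}(w_j,w_j)\,B_{u_j}^{-1}(w_j,w_j),\qquad u_j=w_{j+1}\cdots w_\rho\,n\,w_1\cdots w_{j-1}.
\]
We claim that the rational function $\lambda_n$ on $\cL$ determines $n$. Each factor is an entry times a cofactor, divided by $\det B_{u_j}$. The determinant is irreducible of degree $k$, so it divides neither an entry nor a cofactor. The denominator of $\lambda_n$ in lowest terms is therefore $\prod_j\det B_{u_j}$. This determines the multiset of the $u_j$.

The words $w_ju_j$ are the cyclic rotations of $wn$ by $0,\dots,\rho-1$ places. So the total letter counts of the $u_j$ are $\rho$ times those of $wn$, less those of $w$. This gives the letter counts of $wn$, and hence the letter missing from each $u_j$. Thus we know the multiset of these $\rho$ rotations, and with it the number $i$ of distinct rotations of $wn$. If $i\le\rho$, then $wn$ is a repetition of $w_1\cdots w_i$. If $i>\rho$, then the multiset is a proper arc in the cycle of rotations, and $wn$ is its first element. This proves the claim.

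So for generic $P$ the numbers $\lambda_n$ are distinct and nonzero. By similarity there is a bijection $\tau$ with $\lambda'_{\tau(n)}=\lambda_n$. The spectral projections of $K^+$ and $K^-$ at $\lambda_n$ are $E[Un]$ and $E[nU]$. Those of $K'^+$ and $K'^-$ are $E[U'\tau(n)]$ and $E[\tau(n)U']$. This gives \eqref{read}.

\step{Part 2: Proof of \eqref{read} in case (2).}

Here $\ell=h=1$ and $T_u=B_u$. We extend vectors indexed by $U$ by zeroes to vectors indexed by $A$.

\step{Step 1.} We show that the following hold for generic $P$.
\begin{itemize}
\item[(a)] The $|U|k^{s-1}$ eigenvalues of the blocks $K_u^+$ are distinct and nonzero.
\item[(b)] If $\xi$ is a left eigenvector of $K_u^+$ and $\eta$ is a right eigenvector of $K_u^-$, then $\xi B_u$ and $B_u\eta$ have no zero coordinate.
\end{itemize}
Given (a), condition (b) says that the columns of $B_u$, restricted to $U$, are cyclic vectors for $K_u^+$, and likewise for the rows and $K_u^-$. So (a) and (b) together amount to the non-vanishing of finitely many rational functions, and one example is enough.

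Match the letters $a\in U$ with distinct letters $a^*\notin U$. Let $B$ be
\[
\begin{pmatrix}1&1\\1&c_a\end{pmatrix}\qquad(c_a>1)
\]
on each pair $\{a,a^*\}$, and the identity on the remaining letters. Both blocks $K^\pm_u$ formed from $B_u=B$ are diagonal, with entries $c_a/(c_a-1)$. The vectors in (b) are $e_a+e_{a^*}$ and its transpose. Now replace $B$ by $G^{-1}BG$, where $G$ is block diagonal for the partition $U,A\setminus U$, and the diagonal blocks of $G$ and $G^{-1}$ have no zero entries. The eigenvalues do not change. The vectors in (b) become $(e_a+e_{a^*})G$ and $G^{-1}(e_a+e_{a^*})^T$, which have no zero coordinate. Doing this for each core, with all the constants distinct, gives the example.

\step{Step 2.} Let $\lambda$ be one of the eigenvalues in (a). It belongs to a unique core $u(\lambda)$ for $P$, and by similarity to a unique core $u'(\lambda)$ for $P'$. Let $\Pi_\lambda^\pm$ be the spectral projections of $K^\pm$ at $\lambda$. They have rank one.

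Let $u=u(\lambda)$ and $v=u(\nu)$, and suppose that $v$ begins with $u_{t+1}\cdots u_\mu$, where $1\le t<\mu$. The unique path of $t+1$ steps from $au$ to $vb$ involves $a$ only in its first step and $b$ only in its last. Hence, for the eigenvectors $\xi$ at $\lambda$ and $\eta$ at $\nu$,
\[
\sum_{a,b\in U}\xi_a\,(P^{t+1})_{au,vb}\,\eta_b=\kappa\,(\xi B_u)_{c}\,(B_v\eta)_{c'},
\]
where $c=v_{\mu-t+1}$, $c'=u_t$, and $\kappa\neq0$ is the weight of the intermediate steps. By (b) we get $\Pi_\lambda^+P^{t+1}\Pi_\nu^-\ne0$.

Conjugating by $S$, we see that $P'^{\,t+1}$ has a nonzero entry from a state in $U'u'(\lambda)$ to a state in $u'(\nu)U'$. This forces $u'(\nu)_1=u'(\lambda)_{t+1}$. Lemma \ref{overlap} now gives $u'(\lambda)=\sigma(u(\lambda))$ for a map $\sigma$ of the letters.

The eigenvalues in (a) are as many as the total size of the blocks of $K'^+$. So every core occurs as some $u'(\lambda)$, and $\sigma$ is a permutation. Summing $\Pi_\lambda^\pm$ over the $\lambda$ with $u(\lambda)=m$ gives \eqref{read} with $\tau=\sigma$.

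\step{Part 3: Proof of \eqref{read} in case (3).}

Here $W=UU$, $Z=WW$ and $h=2\ell$. The set $W$ is reduced. Let $\mathcal V_m$ be the span of the vectors $e_{xmy}$ with $x,y\in W$. It is invariant under both $K^+$ and $K^-$. The first acts on $x$ through the blocks $K^+_{my}$, and the second acts on $y$ through the blocks $K^-_{xm}$. We regard $\mathcal V_m$ as a module for this pair of operators.

A core has length $\mu+h-1$, so a good word $m$ occurs in it at most once. Therefore the core
\[
x_{j+1}\cdots x_\ell\,m\,y\,z_1\cdots z_{j-1}
\]
determines the stage $j$, the word $y$, and the displayed letters of $x$ and $z$. So, for a fixed good $m$, the blocks $B_u$ at the different places of the products \eqref{T} for the matrices $T_{my}$ $(y\in W)$ can be chosen independently. The same is true of the matrices $T_{xm}$ $(x\in W)$.

\step{Step 1.} \emph{If $m$ is good and $n=my$ or $n=xm$, then the blocks of $T_n$ can be chosen as permutation matrices so that $T_n[W]=0$.}

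Consider a network with layers $0,\dots,\ell$, each a copy of $A^\ell$. An edge from layer $j-1$ to layer $j$ may change only the $j$th letter. There is one path from any $x$ in the first layer to any $z$ in the last. Let $C=A^\rho(A^\rho\setminus U)$. This set is disjoint from $W$, and $|C|\ge k^\ell/2$. Send one unit of flow from each $x\in W$, divided equally among the $z\in C$.

The flow through a vertex of layer $j$ is the product of two factors. The first is the number of $x\in W$ with the prescribed last $\ell-j$ letters. The second is the proportion of $z\in C$ with the prescribed first $j$ letters. For $j\le\rho$ the factors are at most $k^j$ and $k^{-j}$. For $j>\rho$ they are at most $|U|k^{j-\rho}\le k^j/2$ and $k^{\ell-j}/|C|\le2k^{-j}$.

So no vertex carries more than one unit. By the integrality theorem for flows there are $|W|$ vertex-disjoint paths from $W$ to $C$. At stage $j$, with the other $\ell-1$ letters fixed, these paths define a partial injection on the $j$th letter. Extend it to a permutation and take this as the corresponding block. Then $T_n$ is a permutation matrix that takes $W$ into $C$, as required.

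\step{Step 2.} \emph{For generic $P$ and good $m$, the module $\mathcal V_m$ is simple.}

Let $y\ne\tilde y$ be in $W$. Choose identity blocks for $T_{my}$ and the blocks of Step 1 for $T_{m\tilde y}$. Then $K^+_{my}=I$ and $K^+_{m\tilde y}=0$. So the resultant of their characteristic polynomials is not identically zero, and generically their spectra are disjoint. Hence the projections of $\mathcal V_m$ that prescribe the value of $y$ are polynomials in $K^+$. In the same way, the projections that prescribe $x$ are polynomials in $K^-$. Their products are the projections onto the individual vectors $e_{xmy}$. So every submodule is spanned by some of these vectors.

It remains to show that no entry of $K^+_{my}$ or $K^-_{xm}$ is identically zero. Take $n=my$. For $v\in A^{\ell-1}$ let $J_v=\{b:vb\in W\}$, and let $I_v$ be the $k\times k$ diagonal projection onto $J_v$. By \eqref{T},
\[
K_n^+(x,\tilde x)=\sum_{v\in A^{\ell-1}}c_v\,\big(B_{nv}I_vB_{nv}^{-1}\big)(x_\ell,\tilde x_\ell),
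\]
where each $c_v$ is a nonzero rational function of the blocks of stages $1,\dots,\ell-1$. As $W$ depends on its last letter, $I_v\ne0,I$ for some $v$. Every entry of $BI_vB^{-1}$ is then a non-constant function of $B$. This is seen from permutation matrices for the diagonal entries and from elementary matrices for the others. The block $B_{nv}$ occurs nowhere else in the sum, so the sum is not identically zero.

For $K^-_{xm}$ we group the terms by the block $B_{vxm}$ of stage $1$. The same argument applies, because $W$ depends on its first letter.

\step{Step 3.} \emph{For generic $P$, good $m$ and any $\tilde m\in A^\mu$ other than $m$, the modules $\mathcal V_m$ and $\mathcal V_{\tilde m}$ are not isomorphic.}

We show that the traces of $K^+$ on the two spaces are different rational functions. Fix $y\in W$. Choose $v,v'\in A^{\ell-1}$ such that $\{b:vb\in W\}$ and $\{a:av'\in W\}$ are nonempty proper subsets of $A$. Consider the cores $u=myv$ and $u'=v'my$.

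If all blocks are the identity, the trace on $\mathcal V_m$ is $|W|^2$. Change $B_u$ alone to a transposition of a letter in $\{b:vb\in W\}$ with a letter outside it. The trace drops by $1$. So the trace on $\mathcal V_m$ depends on $B_u$, and similarly it depends on $B_{u'}$.

By \eqref{T}, the trace on $\mathcal V_{\tilde m}$ involves only cores in which $\tilde m$ occurs after at most $\ell-1$ letters. Suppose that both $u$ and $u'$ are of this kind. Since $\tilde m\ne m$, there are $t,t'\in\{1,\dots,\ell-1\}$ with
\[
\tilde m_i=m_{i+t}\quad(1\le i\le\mu-t),\qquad m_i=\tilde m_{i+t'}\quad(1\le i\le\mu-t').
\]
Then $m$ has period $t+t'<h$, which is impossible for a good word. So the two traces differ.

\step{Step 4.} The matrix $S$ gives an isomorphism from $\bigoplus_m\mathcal V_m$, which is the range of $E[W*]E[*W]$, to the corresponding primed module $\bigoplus_{m'}\mathcal V'_{m'}$. All summands on both sides have dimension $|W|^2$.

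Let $m$ be good. By Steps 2 and 3, $\mathcal V_m$ occurs exactly once as a composition factor of the first sum. By the Jordan--H\"older theorem, exactly one primed summand is isomorphic to it. Call this summand $\mathcal V'_{\tau(m)}$. A nonzero homomorphism between two modules of equal dimension, one of which is simple, is an isomorphism. So $S$ has no component from $\mathcal V_m$ to another primed summand, and none from another summand to $\mathcal V'_{\tau(m)}$. Thus $\tau$ is injective and
\begin{equation}\label{twosided}
E[WmW]^S=E[W'\tau(m)W'].
\end{equation}

\step{Step 5.} It remains to move both copies of $W$ to the same side. Let $G=E[WW*]\,P^\ell\,E[W{*}W]$. For $x,y\in W$ and any $m\in A^\mu$,
\[
e_{xym}G=\sum_{z\in W}T_{ym}(x,z)\,e_{ymz}.
\]
Hence $E[WWm]\,G=G\,E[WmW]$, and the corresponding identity holds for the primed matrix $G'=G^S$. All the submatrices $T_n[W]$ and $T_n^{-1}[W]$ are generically invertible, as the choice of identity blocks shows. So $G$ is injective on the range of $E[WW*]$, and by similarity $G'$ is injective on the range of $E[W'W'*]$.

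For good $m$, the rows of $E[WWm]^S-E[W'W'\tau(m)]$ lie in the latter range. By \eqref{twosided} they are annihilated by $G'$, so they vanish. This is the first identity in \eqref{read}. The second follows in the same way from $G=E[*WW]\,P^{-\ell}\,E[W{*}W]$, for which $e_{myz}G=\sum_{x\in W}T_{my}^{-1}(z,x)\,e_{xmy}$.

\step{Part 4: Proof of Proposition \ref{rigid}.}

Now $P\in\Theta$ is generic, $P'\in\overline\Theta$, and \eqref{read} holds.

\step{Step 1.} Let $m,n$ be good, and let $n$ begin with $m_{t+1}\cdots m_\mu$, where $1\le t<\mu$. Since $P$ has positive blocks, $E[Zm]P^{h+t}E[nZ]\ne0$. Conjugation gives $E[Z'\tau(m)]P'^{\,h+t}E[\tau(n)Z']\ne0$, which forces $\tau(n)_1=\tau(m)_{t+1}$. By Lemma \ref{overlap}, $\tau$ is given by a map $\sigma$ of the letters. If $\sigma(a)=\sigma(b)$ with $a\ne b$, then the good words $a^{\mu-1}b$ and $b^{\mu-1}a$ have the same image. As $\tau$ is injective, $\sigma$ must be a permutation.

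Replace $S$ by $SS_\sigma^{-1}$, and relabel $P'$ and $U'$ accordingly. Then $\tau$ is the identity, and we must show that $S$ is scalar.

By (G1), any $w\in A^\rho$ is a prefix of a good word $m$. The product $D_h(U)E[Zm]$ is nonzero exactly when $w\in U$. Its conjugate $D_h(U')E[Z'm]$ is nonzero exactly when $w\in U'$. Hence $U'=U$. So $S$ commutes with $E[Zm]$ and $E[mZ]$ for every good $m$.

\step{Step 2.} A cyclic word of length $L$ is a sequence of letters indexed by the integers modulo $L$. Its \emph{weight} under $P$ is the product of $p$ over its $L$ windows of length $s+1$. Fix $z\in Z$. For $x=x_0\cdots x_s\in A^{s+1}$ consider the cyclic word
\[
c(x)=x\,\gamma\,(z\gamma)^s ,
\]
of length $L\ge2s+1$.

By (G3), the $\mu$ letters after each displayed copy of $z$ form a good word, and so do the $\mu$ letters before it. These good words cover every position of $c(x)$. Indeed, they cover the copies of $z$ and $\gamma$, because $\mu\ge h+|\gamma|$. They also cover the first and the last $\mu-|\gamma|$ letters of $x$, and $2(\mu-|\gamma|)\ge s+1$.

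Each of these good words $m$ gives a condition that $c(x)$ satisfies, namely that the state at a certain position lies in $Zm$ or in $mZ$. No other cyclic word of length $L$ satisfies all the conditions. Let $H_i$ be the product of the projections for the conditions at position $i$, with $H_i=I$ if there are none. Then the weight of $c(x)$ is
\[
\tr(H_1PH_2P\cdots H_LP),
\]
and the same formula holds for $P'$. Since $S$ commutes with every $H_i$, the word $c(x)$ has the same weight under $P$ and $P'$.

In particular $p'(x)>0$ for all $x$. The function $f=\log(p'/p)$ has sum zero over the windows of each $c(x)$.

\step{Step 3.} We show that $f$ has sum zero over every cyclic word. Suppose that $f$ has the same sums over all cyclic words as a function $g$ of $j+1$ consecutive letters, where $1\le j\le s$. This is true for $j=s$.

Since $L>2s$, only one window of length $j+1$ in $c(x)$ contains the positions of both $x_0$ and $x_j$. Fix $x_{j+1},\dots,x_s$. The sum of $g$ over $c(x)$ vanishes, so
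\[
g(x_0\cdots x_j)=g_1(x_0\cdots x_{j-1})+g_2(x_1\cdots x_j)
\]
for some functions $g_1,g_2$. The function $g_1+g_2$ of $j$ letters has the same cyclic sums as $g$.

By descending induction we reach a function $g$ of one letter. Varying $x_0$ in $c(x)$ shows that this function is constant. The constant is zero, since the sum over $c(x)$ is zero.

\step{Step 4.} The graph of states is strongly connected, and $f$ sums to zero along its closed walks. So $f(aub)=\psi(ub)-\psi(au)$, where $\psi(x)$ is the sum of $f$ along any walk from a fixed state to $x$. That is, $P'=\Delta^{-1}P\Delta$ with $\Delta=\operatorname{diag}(e^{\psi})$. From $P'\mathbf 1=\mathbf 1$ we get $P\Delta\mathbf 1=\Delta\mathbf 1$. As $P$ is irreducible, $\Delta$ is scalar and $P'=P$.

Now $S$ commutes with $P$ and with $D_0(U)$. By Lemma \ref{full} it is scalar. This proves Proposition \ref{rigid}.

\step{Part 5: Deduction of Theorem \ref{main}.}

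Let $\Theta_0\subset\Theta$ be the complement of a proper algebraic subset, chosen so that Lemma \ref{full} and Proposition \ref{rigid} hold on $\Theta_0$ for all the finitely many sets $U$ allowed there. Take $P\in\Theta_0$, and let $S$ be given by Lemma \ref{similar}.

In Class 1 take the level set $V=\{w\}$, and in Class 2 take any level set $V$. Proposition \ref{rigid}, applied to $V$ and $V'$, shows that $S$ is a multiple of some $S_\sigma$. By \eqref{sim}, $(P',q')$ is a relabelling of $(P,q)$ with $\delta=0$.

In Class 3 the windows have to be aligned first. Take any level set $V$. Both $V$ and $V'$ are nonempty proper subsets of $A^r$. Removing irrelevant letters at the two ends, write
\[
V=A^iUA^{r-\rho-i},\qquad V'=A^{i'}U'A^{r-\rho'-i'},
\]
where $U\subset A^\rho$ and $U'\subset A^{\rho'}$ are reduced. By \eqref{shift}, the matrix $S_1=P^{i'-i}S$ satisfies
\begin{equation}\label{aligned}
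P^{S_1}=P',\qquad D_0(U)^{S_1}=D_0(U').
\end{equation}

We claim that, for generic $P$, this forces $P'\in\Theta_0$. Fix $U$ and $U'$. Let $\mathcal B$ be the set of pairs $(P,P')\in\Theta_0\times(\overline\Theta\setminus\Theta_0)$ for which \eqref{aligned} has an invertible real solution $S_1$. This set is semialgebraic. If $(P_1,P')$ and $(P_2,P')$ lie in $\mathcal B$, then the pairs $(P_1,D_0(U))$ and $(P_2,D_0(U))$ are simultaneously similar. By Proposition \ref{rigid}, $P_2=P_1^{S_\sigma}$ for some $\sigma$. So the projection of $\mathcal B$ to its second coordinate has finite fibres, and
\[
\dim\mathcal B\le\dim(\overline\Theta\setminus\Theta_0)<d.
\]
The projection of $\mathcal B$ to its first coordinate thus has dimension less than $d$, and lies in a proper algebraic subset of $\Theta$. (These facts about dimension are in \cite[Section 2.8]{BCR}.) There are only finitely many pairs $U,U'$, so the claim follows, with an exceptional set that does not depend on the rules.

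If $\rho'\le\rho$, apply case (3) of Proposition \ref{rigid} to $U$ and $U'A^{\rho-\rho'}$. If $\rho'>\rho$, apply it with the roles of the two models exchanged, which the claim permits. In both cases $S_1$ is a multiple of some $S_\sigma$. Finally, \eqref{shift} and \eqref{sim} give
\[
D_{i'}\big(q(\Gamma\mid\cdot)\big)^{S_1}=D_i\big(q'(\Gamma\mid\cdot)\big)\qquad\text{for all events }\Gamma.
\]
So $(P',q')$ is a relabelling of $(P,q)$ with $\delta=i-i'$. \qed

\end{document}
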